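\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\newcommand{\PI}{\mathbb{P}}
\newcommand{\Au}{\mathbb{A}_u}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\pmb{1}}
\newcommand{\rng}[1]{\| #1 \|_{rng}}
\numberwithin{equation}{section}

\title[Signum Consensus Protocol on Random Directed Graphs]{From Communities to Dissensus: A Sharp Threshold for the Signum Consensus Protocol on Dense Normalized Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Wang and Li showed that the signum consensus protocol with independently evaluated sign functions achieves Strong Consensus exactly when its Polarization Index is negative, and that a partition into two Strong Communities prevents this. We determine how strong planted communities must be to cause dissensus. Our networks are complete directed graphs on $n\to\infty$ agents. The weights are independent samples of a fixed nonnegative log-concave law with mean $1$ and variance $\sigma^2$. They are multiplied by $1\pm\lambda\sigma\sqrt{\log n/n}$ within and across two equal communities, with $\lambda$ fixed, and normalized to unit in-strength. For $0\le\lambda<1$, the index is $-(2+o(1))/n$ with high probability. Thus almost every normalized network achieves Strong Consensus, with a worst-case consensus time of $(1/2+o(1))n$ per unit of initial range. For $\lambda>1$, the index is $(2\sigma(\lambda-1)+o(1))\sqrt{\log n/n}$ and dissensus solutions exist. The transition occurs when $n^{1/2+o(1)}$ agents trust the other community more than their own. We also show that for $1<\lambda<\sqrt2$ the mixed-integer program of Li, Wang and Li underestimates the index by a factor $n^{1-\lambda^2/2+o(1)}$. Finally, under the planted clique conjecture, no always-correct algorithm decides Strong Consensus of uniformly random normalized networks in polynomial average time.
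\end{abstract}

\maketitle

\section{Introduction}
A multi-agent system reaches consensus when local interactions bring all of its agents to a common state. In the signum consensus protocol \cite{chen,lwl}, agent $i$ learns only whether each neighbor lies above or below it:
\begin{equation}\label{e:protocol}
\dot x_i(t)=\sum_{j\in\V}w_{ji}\operatorname{sign}\big(x_j(t)-x_i(t)\big),\qquad i\in\V=\{1,\dots,n\}.
\end{equation}
When the states are opinions, $w_{ji}\ge0$ is the trust that $i$ places in $j$.

Li, Wang and Li \cite{lwl} analyzed \eqref{e:protocol} on arbitrary weighted directed graphs, allowing different sign functions to take independent values at a discontinuity. We use their solution concept throughout. They introduced the Polarization Index $\PI$ and proved that all solutions reach consensus, a property called Strong Consensus, if and only if $\PI<0$. They gave a mixed-integer program that returns $\PI$ whenever its value is nonpositive, and observed that it lowers the average running time. They also linked dissensus to communities. Strong Consensus fails if the graph has a Satisfactory Partition \cite{bazgan}, that is, a division into two groups in which every agent trusts its own group more than the other.

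However, these results do not say whether Strong Consensus is common or exceptional, or whether communities with a few disloyal members still prevent it. The index is a maximum over exponentially many pairs of groups, so one might expect chance alone to make it positive. Undirected random graphs support this expectation. Following \cite{ferber}, Minzer, Sah and Sawhney \cite{mss} showed, with a computer-assisted step, that $G(n,1/2)$ typically has a bisection in which every vertex prefers its own side by order $\sqrt n$.

Existing work on directed and planted models does not settle these questions either. Anastos, Cooley, Kang and Kwan \cite{ackk} partition random directed graphs so that vertices avoid their own class. Majority dynamics on block models is studied from prescribed or random initial opinions in \cite{wwz}, and a spectral consensus threshold for nonlinear interactions of finite gain is given in \cite{couthures}. Closest to our method is the classical observation that a fully asymmetric threshold network with centered Gaussian couplings has one fixed point on average \cite{gry,hwang}. That count concerns a single threshold, and a mean of one decides neither existence nor nonexistence. The sign of $\PI$ depends on all thresholds and all group sizes at once.

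This paper determines $\PI$ asymptotically on complete directed graphs with independent log-concave weights, normalized to unit in-strength. The graphs contain two equal planted communities whose strength is a fixed parameter $\lambda\ne1$ (Definition~\ref{d:model}). There are two contributions.

The \textit{first} contribution is a sharp threshold for dissensus. For $\lambda<1$ we prove $n\PI\to-2$, whatever the weight law and the value of $\lambda$. This gives matching upper and lower bounds on the worst-case consensus time and on the tolerable disturbance. For $\lambda>1$ the index is positive, and we find its leading term. At the threshold, $n^{1/2+o(1)}$ agents trust the other community more than their own. In this model, therefore, the Satisfactory Partition condition of \cite{lwl} can be extended to allow $n^{1/2-\delta}$ exceptional agents, but not $n^{1/2+\delta}$.

The \textit{second} contribution consists of two limits on computing $\PI$. For $1<\lambda<\sqrt2$, the program of \cite{lwl} typically underestimates $\PI$ by a power of $n$, which we identify. Moreover, assuming the planted clique conjecture, no exact test for Strong Consensus has polynomial average running time on uniformly random normalized networks.

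Section~\ref{s:model} defines the system and the random networks. Section~\ref{s:consensus} gives the threshold in Theorem~\ref{t:main} and the consensus time in Corollary~\ref{c:time}. Section~\ref{s:comp} treats computation in Theorems~\ref{t:gap} and~\ref{t:clique}. Section~\ref{s:opinion} restates the threshold in terms of communities, and Section~\ref{s:conclusion} concludes. The longer proofs are in the appendices.

\subsection*{\textbf{Notation}}
We write $\Pr$ and $\Ex$ for probability and expectation, $\bar\Phi$ for the standard normal tail, and $L:=\log n$. A set $V\subset\V$ has size $|V|$, complement $V^c$ and indicator vector $1_V$. The all-ones vector is $\one$, the identity matrix is $I$, and $\|\cdot\|$ is the operator norm. The range of a state is $\rng{x}:=\max_ix_i-\min_ix_i$.

Limits are taken as $n\to\infty$ through even integers, and inequalities are asserted for large $n$. The abbreviation whp means with probability tending to $1$. Implicit constants may depend on all fixed parameters, including the weight law.

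\section{Dynamic Modeling}\label{s:model}
For $\W=[w_{ji}]\in\mathbb{R}_{\ge0}^{n\times n}$, consider
\begin{equation}\label{e:system}
\dot x_i=d_i(t,x)+\sum_{j\in\V}w_{ji}\operatorname{sign}(x_j-x_i),\qquad |d_i(t,x)|\le w_{ii}.
\end{equation}
The diagonal of $\W$ bounds the admissible disturbances $d$. Solutions are those of \cite[Definition~1]{lwl}: at a tie, each sign function may independently take any value in $[-1,1]$.

The Autonomy Index of a nonempty set and the Polarization Index are
\begin{equation}
\Au(V):=\min_{i\in V}\Big[\sum_{j\in V}w_{ji}-\sum_{j\notin V}w_{ji}\Big],\qquad
\PI(\W):=\max_{V_1,V_2}\big[\Au(V_1)+\Au(V_2)\big],
\end{equation}
where $V_1,V_2$ are disjoint and nonempty \cite[Theorem~3]{lwl}. A set with $\Au(V)>0$ is a Strong Community \cite{radicchi}. A Satisfactory Partition divides $\V$ into two Strong Communities. For $\emptyset\ne V\ne\V$, put
\begin{equation}
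z(V):=\Au(V)+\Au(V^c),\qquad z^*:=\max_V z(V).
\end{equation}

\begin{Lemma}[{\cite[Theorem~2, Corollary~1, Lemmas~3 and~4]{lwl}}]\label{l:lwl}
Every solution of \eqref{e:system} satisfies $\rng{x(t)}\le\max\{0,\rng{x(0)}+\PI(\W)t\}$ for $t\ge0$. For each initial range $r>0$, some admissible disturbance and some solution give equality. Hence Strong Consensus holds for all admissible disturbances if and only if $\PI(\W)<0$, and then $r/|\PI(\W)|$ is the least upper bound on the consensus time.

The mixed-integer program \cite[Equation~(6.5)]{lwl} has optimal value $z^*$. Moreover, $\PI(\W)\ge z^*$, with equality if $z^*\le0$.
\end{Lemma}

Unequal in-strengths can cause dissensus without any community structure. Indeed, suppose that the diagonal is zero, that $i$ has the smallest in-strength, and that all other in-strengths exceed it by at least twice the largest weight. Then $z(\{i\})\ge0$. To isolate the effect of communities, we give each agent one unit of trust.

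\begin{Definition}[Random network]\label{d:model}
Fix $\lambda\ge0$ and a random variable $\xi\ge0$ with a log-concave density, mean $1$ and variance $\sigma^2$. Divide $\V$ into communities $C_+$ and $C_-$ of size $n/2$, and let $s_i=\pm1$ on $C_\pm$. With independent copies $\xi_{ji}$ of $\xi$ for $j\ne i$, and $\xi_{ii}:=0$, define
\begin{equation}
\varepsilon:=\lambda\sigma\sqrt{\frac Ln},\qquad
g_{ji}:=(1+\varepsilon s_is_j)\xi_{ji},\qquad
T_i:=\sum_jg_{ji},\qquad
w_{ji}:=\frac{g_{ji}}{T_i}.
\end{equation}
\end{Definition}

From now on, $\W$ denotes this network. Exponential, uniform and truncated Gaussian weights are all covered. If $\lambda=0$ and $\xi$ is exponential, then $\W$ is uniformly distributed over all nonnegative matrices with zero diagonal and unit column sums. We call this case the \emph{uniform network}.

Let $X_i(V):=\sum_{j\in V}w_{ji}$ be the trust of $i$ in $V$. By normalization,
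\begin{equation}\label{e:z}
\Au(V)=2\min_{i\in V}X_i(V)-1,\qquad
z(V)=2\Big[\min_{i\in V}X_i(V)-\max_{i\notin V}X_i(V)\Big].
\end{equation}
The \emph{margin} of $i$ is $D_i:=ns_i\sum_jw_{ji}s_j$, and $i$ is a \emph{defector} if $D_i<0$. Margins are measured in units of $u:=\sigma\sqrt{nL}$. Note that $\varepsilon n=\lambda u$.

\begin{Lemma}\label{l:margin}
Let $\nu_\pm(t):=|\{i\in C_\pm\mid D_i<(\lambda-t)u\}|$. For fixed $t\in[0,\sqrt2)$, whp $\nu_\pm(t)=n^{1-t^2/2+o(1)}$, and this holds uniformly over $t\in[0,1]$. For fixed $t>\sqrt2$, whp $\nu_\pm(t)=0$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:tools}.
\end{proof}

\section{Consensus Analysis}\label{s:consensus}
Two examples indicate the scale on which the sign of $\PI$ is decided.

\begin{Example}\label{x:complete}
If all off-diagonal weights equal $1/(n-1)$ and the diagonal is zero, then $\Au(V)=(2|V|-n-1)/(n-1)$. Hence $\PI=-2/(n-1)$.
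\end{Example}

\begin{Example}\label{x:critical}
Let $\lambda=0$, but draw $\xi_{ii}$ like the other entries. For a fixed proper subset $V$ of size $k\ge1$, the variables $X_1(V),\dots,X_n(V)$ are then independent with a common continuous law. By \eqref{e:z}, $\Pr(z(V)>0)=1/\binom nk$. So the expected number of sets of each size with $z(V)>0$ is exactly $1$.
\end{Example}

Example~\ref{x:critical} suggests that a self-weight of $1/n$ is critical, and that removing it lowers the index to $-2/n$. This shift is much smaller than the fluctuations of $X_i(V)$ for a bisection, which have order $n^{-1/2}$. The next two lemmas show that it nevertheless determines $\PI$ for $\lambda<1$.

\begin{Lemma}\label{l:upper}
For fixed $\lambda<\sqrt2$ and $\delta\in(0,1)$, whp
\[
nz^*\le-2+\delta+n^{(\lambda^2-1)/2+\delta}.
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:upper}.
\end{proof}

\begin{Lemma}\label{l:lower}
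For fixed $\lambda\ge0$ and $\rho>1$, whp some set $V$ of size $\lceil L^4\rceil$ satisfies $nz(V)\ge-2\rho-o(1)$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

For $\lambda>1$, nearly optimal groups are obtained by removing the agents of smallest margin from the two communities.

\begin{Lemma}\label{l:trim}
For fixed $\lambda$ and $t$ with $1<t<\min\{\lambda,\sqrt2\}$, whp $\W$ has a Satisfactory Partition and
\[
n\PI(\W)\ge(2(\lambda-t)-o(1))u,\qquad z^*\ge n^{(t^2-3)/2-o(1)}.
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:trim}.
\end{proof}

\begin{Lemma}\label{l:super}
For fixed $\lambda>1$ and $\eta\in(0,1)$, whp $n\PI(\W)<(2(\lambda-1)+4\eta)u$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:super}.
\end{proof}

\begin{Theorem}\label{t:main}
For the network of Definition~\ref{d:model}, in probability,
\begin{align}
n\,\PI(\W)&\longrightarrow-2&&\text{if }0\le\lambda<1,\\
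\sqrt{\frac n{\log n}}\;\PI(\W)&\longrightarrow2\sigma(\lambda-1)&&\text{if }\lambda>1.
\end{align}
Consequently, whp \eqref{e:protocol} achieves Strong Consensus if $\lambda<1$, and whp it has a solution with linearly growing range if $\lambda>1$.
\end{Theorem}
\begin{proof}
Let $\lambda<1$. Taking $\delta\downarrow0$ in Lemma~\ref{l:upper} and $\rho\downarrow1$ in Lemma~\ref{l:lower} gives $nz^*\to-2$. Then whp $z^*<0$, so $\PI(\W)=z^*$ by Lemma~\ref{l:lwl}. For $\lambda>1$, take $t\downarrow1$ in Lemma~\ref{l:trim} and $\eta\downarrow0$ in Lemma~\ref{l:super}. The last sentence follows from Lemma~\ref{l:lwl}.
\end{proof}

\begin{Corollary}\label{c:time}
Let $\lambda<1$, fix $\kappa\ge0$, and allow disturbances with $|d_i|\le\kappa/n$. If $\kappa<1$, then whp Strong Consensus holds for all of them, and the least upper bound on the consensus time from initial range $r$ is
\[
(1+o(1))\,\frac{nr}{2(1-\kappa)}.
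\]
If $\kappa>1$, then whp some such disturbance admits a dissensus solution.
\end{Corollary}
\begin{proof}
Since $\PI(\W+\frac\kappa nI)=\PI(\W)+2\kappa/n$, this follows from Theorem~\ref{t:main} and Lemma~\ref{l:lwl}.
\end{proof}

To first order, almost every normalized network thus has the consensus time and the disturbance tolerance of the equal-weight graph in Example~\ref{x:complete}.

\section{Computation of $\PI(\W)$}\label{s:comp}
By Lemma~\ref{l:lwl}, the mixed-integer program is exact when $z^*\le0$. Without this restriction, it is not even a constant-factor approximation on typical networks with communities.

\begin{Theorem}\label{t:gap}
For the network of Definition~\ref{d:model} with $1<\lambda<\sqrt2$, whp
\begin{equation}
z^*=n^{(\lambda^2-3)/2+o(1)}\qquad\text{and}\qquad\frac{\PI(\W)}{z^*}=n^{1-\lambda^2/2+o(1)}.
\end{equation}
\end{Theorem}
\begin{proof}
Take $\delta\downarrow0$ in Lemma~\ref{l:upper} and $t\uparrow\lambda$ in Lemma~\ref{l:trim}. By Theorem~\ref{t:main}, whp $\PI(\W)=n^{-1/2+o(1)}$.
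\end{proof}

By Lemma~\ref{l:margin}, this ratio equals the number of defectors up to a factor $n^{o(1)}$.

We next consider average running time. Algorithms receive the weights rounded to multiples of $n^{-3}$, which changes $\PI$ by at most $2n^{-2}$. A \emph{certifier} is an algorithm that accepts a matrix only if its Polarization Index is negative.

We use the planted clique conjecture (see \cite{jerrum,mawu}) in the following form. No randomized polynomial-time test distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on $\lfloor n^{1/4}\rfloor$ random vertices, with advantage bounded away from $0$ for all large even $n$.

\begin{Theorem}\label{t:clique}
Suppose that a polynomial-time certifier accepts the uniform network with probability at least $c>0$ for all large even $n$. Then some randomized polynomial-time test accepts $G(n,1/2)$ with probability at least $c-o(1)$, and accepts the planted graph with probability $o(1)$.

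Consequently, under the planted clique conjecture, no algorithm that always decides correctly whether $\PI<0$ has polynomial mean or median running time on the uniform network.
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:clique}.
\end{proof}

This applies to every exact solver for the program of \cite{lwl}, whatever pruning it uses. It is compatible with the practical speedups reported there.

\section{Interpretation in Opinion Dynamics}\label{s:opinion}
The defectors are the individuals who prevent $(C_+,C_-)$ from being a Satisfactory Partition. Their number locates the threshold without reference to the weight law.

\begin{Corollary}\label{c:community}
For the network of Definition~\ref{d:model} with $\lambda\ne1$, whp the following three statements are all true (if $\lambda<1$) or all false (if $\lambda>1$):
\begin{enumerate}
\item the protocol \eqref{e:protocol} achieves Strong Consensus;
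\item the graph has no Satisfactory Partition;
\item there are more than $\sqrt n$ defectors.
\end{enumerate}
\end{Corollary}
\begin{proof}
A Satisfactory Partition forces $\PI>0$. Now apply Theorem~\ref{t:main}, Lemma~\ref{l:trim}, and Lemma~\ref{l:margin} with $t=\lambda$. For $\lambda=\sqrt2$, use the monotonicity of $\nu_\pm$.
\end{proof}

So the necessary condition of \cite[Corollary~3]{lwl} is typically also sufficient in this model. The scale $\sqrt n$ has a simple explanation. Expelling $m$ members of a community lowers the margins of the others by about $2m$, while a typical margin is $n^{1/2+o(1)}$. A community can therefore afford to expel its defectors only when they are few. Lemma~\ref{l:upper} shows that for $\lambda<1$ no other regrouping succeeds either. Table~\ref{tab} summarizes the regimes.

\begin{table}[htbp]
\centering
\caption{Regimes of the Random Network (whp)}\label{tab}
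\begin{tabular}{c|c|c|c}
\toprule
\textbf{Strength}&\textbf{Defectors}&\textbf{Leading term of $\PI$}&\textbf{Strong Consensus}\\
\midrule
$0\le\lambda<1$&$n^{1-\lambda^2/2+o(1)}$&$-2/n$&yes\\
$1<\lambda<\sqrt2$&$n^{1-\lambda^2/2+o(1)}$&$2\sigma(\lambda-1)\sqrt{L/n}$&no\\
$\lambda>\sqrt2$&$0$&$2\sigma(\lambda-1)\sqrt{L/n}$&no\\
\bottomrule
\end{tabular}
\end{table}

Dissensus begins strictly before the last defector disappears, which is the event that governs exact recovery in the classical planted bisection model \cite{mns}. It begins strictly after the communities become visible. Indeed, let $\lambda>0$, and let $y$ be a unit leading eigenvector of the symmetric part of $n\W-\one\one^T$. By \eqref{e:N} below, whp $\varepsilon(s^Ty)^2\ge\varepsilon n-2\|N\|=(1-o(1))\varepsilon n$. The signs of $y$ then recover the two communities up to $o(n)$ individuals. For $0<\lambda<1$, the leading term of $\PI$ does not register these communities at all. This limits the use of $\PI$ as a modularity-like score, as proposed in \cite[Section~7]{lwl}.

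\section{Conclusion}\label{s:conclusion}
We determined the Polarization Index of dense normalized random directed graphs with log-concave weights and two equal communities, away from the critical strength $\lambda=1$. Strong Consensus is typical, and its rate is unaffected to first order until the number of defectors falls to $n^{1/2+o(1)}$. Just beyond that point, the bipartition program loses a polynomial factor. Under the planted clique conjecture, the Strong Consensus of a uniform network cannot be certified in polynomial time.

The results are asymptotic and give no useful bounds for small $n$. We have not treated the critical window, sparse graphs, discrete weights, or correlation between $w_{ij}$ and $w_{ji}$.

\appendix

\section{Probabilistic Tools and Proof of Lemma~\ref{l:margin}}\label{a:tools}
By a \emph{sum} we mean a finite nonzero combination $R=\sum_jb_j\xi_j$ of independent copies of $\xi$, with $|b_j|\le2$. Let $v$ be its standard deviation, $f$ its density, and $Q(y):=\Pr(R>y)$. We use two standard facts.

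\begin{itemize}
\item[(F1)] The functions $f$ and $Q$ are log-concave \cite{prekopa}. Moreover, $f\le1/v$ \cite[Lemma~5.5]{lv}, and every mode of $f$ lies within $\sqrt3\,v$ of $\Ex R$ \cite{jr}.
\item[(F2)] Fix $c,K>0$. Uniformly over sums with $v\ge cL^2$ and over $|\zeta|\le K\sqrt L$,
\[
\Pr\big(\pm(R-\Ex R)>\zeta v\big)=(1+o(1))\bar\Phi(\zeta).
\]
\end{itemize}
Fact (F2) is Cram\'er's theorem for independent summands satisfying Bernstein's moment condition \cite[Chapter~3]{ss}. The relative error is $O((1+|\zeta|)^3/v)$. The condition holds uniformly here, because a log-concave variable has an exponential moment.

By the exponential tail of $\xi$ and by (F2), the event
\[
\mathcal T:=\big\{\xi_{ji}\le L^2\text{ and }|T_i/n-1|\le n^{-1/3}\text{ for all }i,j\big\}
\]
holds whp. Put $S_i(V):=\sum_{j\in V}\xi_{ji}$. On $\mathcal T$,
\begin{equation}\label{e:small}
|nX_i(V)-S_i(V)|\le3L^2n^{-1/12}=o(1)\qquad\text{whenever }|V|\le n^{1/4}.
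\end{equation}
We write $Q_k(y):=\Pr(\xi_1+\dots+\xi_k>y)$. For $|V|=k$, the variables $S_i(V)$ are independent, with tail $Q_{k-1}$ for $i\in V$ and $Q_k$ for $i\notin V$.

\begin{Lemma}\label{l:local}
Let $R$ and $\zeta$ be as in \textup{(F2)}, and let $y=\Ex R+\zeta v$. Then
\begin{equation}\label{e:density}
f\ge\frac{e^{-(|\zeta|+2)^2/2}}{3v}\quad\text{on }[y-v,y+v].
\end{equation}
Moreover, uniformly for bounded $b$ and $t$, with $\xi$ independent of $R$,
\begin{equation}\label{e:shift}
\Pr(R+b\xi>y+t)=Q(y)+(b-t+o(1))f(y).
\end{equation}
\end{Lemma}
\begin{proof}
The Gaussian measure of a unit interval is at least a constant times that of the smaller half-line containing it. So by (F2), each of $[y-2v,y-v]$ and $[y+v,y+2v]$ has $1+o(1)$ times its Gaussian probability. Each therefore contains a point where $f$ satisfies the bound in \eqref{e:density}. Log-concavity extends the bound to the points between them.

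Together with $f\le1/v$, this shows that the concave function $\log f$ varies by $O(L)$ on $[y-v,y+v]$. Its slopes on $[y-v/2,y+v/2]$ are thus $O(L/v)=O(1/L)$. Hence $f(y+r)/f(y)\to1$ uniformly for bounded $r$. By concavity, also $f(y+r)/f(y)\le e^{O(|r|/L)}$ for all $r$. Now
\[
\Pr(R+b\xi>y+t)-Q(y)=\Ex\int_{t-b\xi}^0f(y+r)\,\mathrm dr.
\]
Since $\xi$ has mean $1$ and an exponential moment, dominated convergence gives \eqref{e:shift}.
\end{proof}

We now prove Lemma~\ref{l:margin}. The variables $T_iD_i/n=\sum_j(s_is_j+\varepsilon)\xi_{ji}$ are independent, identically distributed sums. Their mean is $\lambda u+O(1)$ and their standard deviation is $(1+o(1))\sigma\sqrt n$. By (F2), on $\mathcal T$ each count $\nu_\pm(t)$ lies between two binomial variables with means $n^{1-t^2/2+o(1)}$. Chebyshev's and Markov's inequalities give the claims for fixed $t$. Uniformity on $[0,1]$ follows from the monotonicity of $\nu_\pm$, using a fine finite grid. \qed

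\section{Proof of Lemma~\ref{l:upper}}\label{a:upper}
Let $\omega:=\delta+n^{(\lambda^2-1)/2+\delta}$, and call $V$ \emph{bad} if $nz(V)>-2+\omega$. Since $z(V)=z(V^c)$, it suffices to exclude bad sets of size $k\le n/2$.

\subsection*{Case i: $k\le n^{1/4}$}
Put $\rho:=1-\delta/4$ and $M:=\max_{i\notin V}S_i(V)$. By \eqref{e:z} and \eqref{e:small}, on $\mathcal T$ a bad set satisfies
\begin{equation}\label{e:badsmall}
S_i(V)>M-\rho\qquad\forall i\in V.
\end{equation}
The variable $Q_k(M)$ is the minimum of $n-k$ independent uniform variables. Hence
\[
\Pr\big(Q_k(M)>n^{-1/2}\big)\le e^{-\sqrt n/2},\qquad \Ex\big[Q_k(M)^k\big]=1\Big/\binom nk.
\]
There are only $e^{O(n^{1/4}L)}$ sets in this case, so whp all of them have $Q_k(M)\le n^{-1/2}$. Call $y$ \emph{admissible} if $0<Q_k(y)\le n^{-1/2}$, and define
\[
r_k:=\sup_{y\text{ admissible}}\frac{Q_{k-1}(y-\rho)}{Q_k(y)}.
\]
Given $M$, the event \eqref{e:badsmall} has probability $Q_{k-1}(M-\rho)^k$. So the expected number of $k$-sets satisfying \eqref{e:badsmall} with $M$ admissible is at most $r_k^k$. We show that $\sum_kr_k^k\to0$.

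First, choose $B$ such that $\rho':=\Ex\min\{\xi,B\}>\rho$. By the central limit theorem, there is a constant $k_0$ such that for $k\ge k_0$,
\begin{equation}\label{e:clt}
\sigma\sqrt k\ge B,\qquad Q_k(k+3\sigma\sqrt k)\ge10^{-3},\qquad Q_{k-1}(k)\ge e\,Q_{k-1}(k+2\sigma\sqrt k).
\end{equation}
For such $k$, every admissible $y$ has $y-B\ge k+2\sigma\sqrt k$. By (F1), this is beyond the modes, so $Q_{k-1}$ is convex on $[y-B,\infty)$. Jensen's inequality gives
\[
Q_k(y)\ge\Ex\,Q_{k-1}(y-\min\{\xi,B\})\ge Q_{k-1}(y-\rho').
\]
By \eqref{e:clt} and concavity, $\log Q_{k-1}$ has slope at most $-1/(2\sigma\sqrt k)$ on the same half-line. Therefore
\begin{equation}\label{e:rk}
r_k^k\le\exp\big(-(\rho'-\rho)\sqrt k/(2\sigma)\big)\qquad(k\ge k_0).
\end{equation}

Second, $r_k\to0$ for each fixed $k$. If $k=1$, admissible values eventually exceed $\rho$, so $r_1=0$. If $\xi$ has a finite essential supremum $\bar\xi$, then $\bar\xi>1$ and admissible values tend to $k\bar\xi$. Eventually $y-\rho>(k-1)\bar\xi$, and again $r_k=0$.

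Otherwise $k\ge2$ and admissible values tend to infinity. The hazard rate $-(\log Q_{k-1})'$ increases to a limit $h\in(0,\infty]$. By Fatou's lemma,
\[
\liminf_{y\to\infty}\frac{Q_k(y)}{Q_{k-1}(y-\rho)}\ge\Ex\big[e^{h(\xi-\rho)};\ \xi>\rho\big].
\]
The right side is infinite if $h=\infty$. If $h<\infty$, then $Q_{k-1}(y)\ge e^{-hy}$ for all $y\ge0$. This forces $(\Ex e^{h\xi})^{k-1}=\infty$, so the right side is infinite in this case too.

The bound \eqref{e:rk} is summable and independent of $n$. Hence $\sum_kr_k^k\to0$.

\subsection*{Case ii: $n^{1/4}<k\le n/2$}
The \emph{type} of $V$ is $(k_+,k_-)$, where $k_\pm:=|V\cap C_\pm|$. Put $a_i:=2\cdot1_V(i)-1$ and
\[
v:=\sigma\sqrt{k(n-k)/n},\qquad\mu:=\varepsilon|k_+-k_-|,\qquad\zeta_k:=\sqrt{2.1\log(10n/k)}.
\]
Then $\zeta_k\ge2$, and $\mu\le\lambda v\sqrt L$ because $v\ge\sigma k/\sqrt n$. For a threshold $\theta=(k+\Delta)/n$ with $\Delta=O(v\sqrt L)$, we have $0<\theta<1$. Define
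\[
Y_i:=T_i(X_i(V)-\theta)=\sum_{j\ne i}(1+\varepsilon s_is_j)(1_V(j)-\theta)\xi_{ji}.
\]
These are independent sums. Since $\sum_js_j=0$ and $\sum_j(1_V(j)-\theta)^2=k(n-k)/n+\Delta^2/n$,
\begin{equation}\label{e:moments}
\Ex Y_i=-\Delta+\varepsilon s_i(k_+-k_-)+O(1),\qquad\operatorname{Var}Y_i=(1+o(1))v^2.
\end{equation}
Thus (F2) and Lemma~\ref{l:local} apply to every $Y_i$ at $y=0$, uniformly.

\emph{Step 1: locating the threshold.} For $\Delta=-\mu-2v$, we have $\Pr(Y_i\le0)\le1/5$. For $\Delta=\mu+\zeta_kv$, we have $\Pr(Y_i\ge0)\le k/(10n)$. Now $2^n5^{-n/2}\to0$ and $\binom nk(k/(10n))^k\le(e/10)^k$. So whp every set in this case satisfies
\[
n\max_{i\notin V}X_i(V)>k-\mu-2v,\qquad n\min_{i\in V}X_i(V)<k+\mu+\zeta_kv.
\]
Suppose that $V$ is also bad. Then this minimum exceeds this maximum minus $1/n$. Let $\theta$ be their midpoint, rounded to a multiple of $n^{-2}$. It follows that
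\begin{equation}\label{e:window}
-\mu-2v-1\le\Delta\le\mu+\zeta_kv+1.
\end{equation}
Moreover, $a_i(X_i(V)-\theta)\ge z(V)/4-n^{-2}$ for all $i$. On $\mathcal T$ this gives
\begin{equation}\label{e:badlarge}
a_iY_i\ge-\tfrac12+\tfrac\omega5\qquad\forall i\in\V.
\end{equation}
Fix a type and a threshold $\theta$ satisfying \eqref{e:window}. There are at most $n^4$ choices. It suffices to show that the expected number of sets of this type satisfying \eqref{e:badlarge} is at most $\exp(-n^{c})$ for a constant $c>0$.

\emph{Step 2: restoring the self-weight.} For $\tau=\pm1$, define
\[
R_\tau:=\sum_{j\in\V}(1+\varepsilon\tau s_j)(1_V(j)-\theta)\xi_j,\qquad\pi_\tau:=\Pr(R_\tau>\tfrac12-\theta).
\]
The number $\pi_\tau$ depends on $V$ only through its type. Put $p_i(V):=\pi_{s_i}$ for $i\in V$, and $p_i(V):=1-\pi_{s_i}$ otherwise. Then $\prod_ip_i(V)$ is the probability that independent coins with these biases select exactly $V$. Summing over the sets of the given type,
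\begin{equation}\label{e:coins}
\sum_V\prod_ip_i(V)\le1.
\end{equation}
The variable $R_{s_i}$ has the law of $Y_i+b\xi$, where $b=(1+\varepsilon)(1_V(i)-\theta)$. Here $b-(\frac12-\theta)=a_i/2+o(1)$. Let $f_i$ be the density of $Y_i$. Applying \eqref{e:shift} twice gives $\pi_{s_i}=\Pr(Y_i>-a_i/2)+o(f_i(0))$, that is,
\begin{equation}\label{e:compare}
\Pr(a_iY_i\ge-\tfrac12)=p_i(V)+o(f_i(0)).
\end{equation}
Let $\gamma_i:=\Pr(-\frac12\le a_iY_i<-\frac12+\frac\omega5)$. By \eqref{e:shift}, $\gamma_i\ge(\delta/5-o(1))f_i(0)$, so $\gamma_i/2$ absorbs the error in \eqref{e:compare}. Therefore
\begin{equation}\label{e:loss}
\Pr(a_iY_i\ge-\tfrac12+\tfrac\omega5)\le p_i(V)-\gamma_i/2\le p_i(V)e^{-\gamma_i/2}.
\end{equation}

\emph{Step 3: the total loss.} By \eqref{e:window}, $\Delta$ is within $\max\{\mu,\zeta_kv+1\}$ of one of $\pm\mu$. Put $\zeta:=\max\{\lambda\sqrt L,\zeta_k\}$. By \eqref{e:moments}, all $n/2$ agents of one community have $|\Ex Y_i|\le\zeta v+O(1)$. For these agents, \eqref{e:density} gives $f_i\ge v^{-1}e^{-\zeta^2/2}n^{-o(1)}$ on $[-v/2,v/2]$. Hence
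\[
\sum_i\gamma_i\ge n^{1-o(1)}e^{-\zeta^2/2}\min\{\omega/v,1\}.
\]
If $\zeta=\zeta_k$, this is at least $k^{0.55}n^{-0.05-o(1)}\ge n^{0.08}$, since $\omega\ge\delta$ and $v\le\sigma\sqrt k$. If $\zeta=\lambda\sqrt L$, it is at least $n^{-o(1)}\min\{n^\delta,n^{1-\lambda^2/2}\}$, since $v\le\sigma\sqrt n$. Both bounds exceed a fixed positive power of $n$. Multiplying \eqref{e:loss} over $i$ and using \eqref{e:coins} completes the proof. \qed

\section{Proof of Lemma~\ref{l:lower}}\label{a:lower}
We use the second moment method, arranged by overlaps as for cliques in random graphs \cite{be}. Let $k:=\lceil L^4\rceil$ and $q:=k/n$. Choose $y$ with $Q_k(y)=q$, and put $p:=Q_{k-1}(y-\rho)$. Call a $k$-set $V$ \emph{good} if
\[
S_i(V)>y-\rho\quad\forall i\in V,\qquad S_i(V)\le y\quad\forall i\notin V.
\]
By \eqref{e:z} and \eqref{e:small}, it suffices to show that the number $Z$ of good sets is positive whp. Each set is good with probability $p^k(1-q)^{n-k}$.

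\emph{Step 1: comparing $p$ and $q$.} Write $y=k+\zeta\sigma\sqrt k$. By (F2), $\bar\Phi(\zeta)\sim q$, so $\zeta\sim\sqrt{2L}$ and $e^{-\zeta^2/2}=O(\sqrt L\,q)$. Replacing $k$ by $k-1$, or $y$ by $y-\rho$, changes $\zeta^2$ by $o(1)$. Hence $p\sim Q_{k-1}(y)\sim q$.

Let $f:=-Q_{k-1}'$. By \eqref{e:shift}, $p-q=(\rho-1+o(1))f(y)$. By log-concavity,
\[
\frac{f(y)}{Q_{k-1}(y)}\ge\frac{\log Q_{k-1}(k)-\log Q_{k-1}(y)}{y-k}\sim\frac{\sqrt L}{\sigma\sqrt{2k}}.
\]
It follows that
\begin{equation}\label{e:pq}
p/q\ge1+k^{-1/2}.
\end{equation}

\emph{Step 2: overlapping sets.} Let $V,V'$ be $k$-sets with $|V\setminus V'|=j$, and put $m:=k-j$. Let $\beta_j$ be the larger of
\begin{align*}
&\Pr\big(S_i(V')>y\mid S_i(V)>y\big),&&i\notin V\cup V',\\
&\Pr\big(S_i(V')>y-\rho\mid S_i(V)>y-\rho\big),&&i\in V\cap V',
\end{align*}
where the second is omitted if $j=k$. For $i\notin V\cup V'$, the sum $S_i(V)+S_i(V')$ has mean $2k$ and variance $\sigma^2(4k-2j)$. By (F2), it exceeds $2y$ with probability at most $\exp\big(-\frac{\zeta^2}2(1+\frac j{2k-j})\big)$. The same computation applies to $i\in V\cap V'$, with $k-1$ and $y-\rho$. Therefore $\beta_j=O(Lq^{j/(2k)})$. With $j_0:=k/\sqrt L$, this gives
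\begin{equation}\label{e:beta1}
\beta_j\le n^{-1/5}\quad(j\ge k/2),\qquad\beta_j\le e^{-\sqrt L/3}\quad(j\ge j_0).
\end{equation}
For smaller $j$, we claim that
\begin{equation}\label{e:beta2}
k(1-\beta_j)\ge j\sqrt L/4\qquad(1\le j<j_0).
\end{equation}
Let $t:=\lceil j_0/j\rceil$, so that $j_0\le tj\le2j_0<k$. Consider the events $E_l:=\{\xi_{lj+1}+\dots+\xi_{lj+k}>y\}$. By \eqref{e:beta1},
\[
\tfrac12\Pr(E_0)\le\Pr(E_0\setminus E_t)\le\sum_{l<t}\Pr(E_l\setminus E_{l+1})=t\Pr(E_0\setminus E_1).
\]
The same argument applies with $k-1$ and $y-\rho$. Hence $1-\beta_j\ge1/(2t)\ge j/(4j_0)$, which is \eqref{e:beta2}.

\emph{Step 3: the second moment.} Different agents are independent, so
\[
\Pr(V,V'\text{ good})\le(p\beta_j)^m\,p^{2j}\,(1-2q+q\beta_j)^{n-k-j}.
\]
Given $V$, the fraction of $k$-sets $V'$ with this overlap is at most $(1+o(1))\binom kj\frac{k!}{j!}n^{-m}$. Since $kq\to0$,
\[
\frac{\Ex Z^2}{(\Ex Z)^2}\le(1+o(1))\sum_{j=0}^kH_j,\qquad
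H_j:=\binom kj\frac{k!}{j!\,k^m}\Big(\frac{q\beta_j}p\Big)^me^{k\beta_j}.
\]
By \eqref{e:beta1}, $H_k=1+o(1)$. For $k/2\le j<k$ we have $H_j\le2(kn^{-1/5})^m$, and these terms sum to $o(1)$. For $j<k/2$, the bounds $k!\le3\sqrt k(k/e)^k$ and $\binom kj\le k^j/j!\le(ek/j)^j$ give
\[
H_j\le3\sqrt k\,(q/p)^{k/2}\Big[(ek/j)^{2j}\beta_j^me^{-k(1-\beta_j)}\Big].
\]
The bracket is read as $1$ for $j=0$. For $1\le j<j_0$, it is at most $(ek)^{2j}e^{-j\sqrt L/4}\le1$ by \eqref{e:beta2}. For $j_0\le j<k/2$, it is at most $e^{2k}e^{-k\sqrt L/6}\le1$ by \eqref{e:beta1}. By \eqref{e:pq}, these terms sum to at most $3k^{3/2}e^{-\sqrt k/3}=o(1)$.

Thus $\Pr(Z>0)\ge(\Ex Z)^2/\Ex Z^2\to1$. \qed

\section{Proof of Lemma~\ref{l:trim}}\label{a:trim}
Let $V_\pm:=\{i\in C_\pm\mid D_i\ge(\lambda-t)u\}$. By Lemma~\ref{l:margin}, whp these two sets omit $m=n^{1-t^2/2+o(1)}$ agents. On $\mathcal T$, every weight is at most $2L^2/n$. Since $t>1$,
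\[
\Au(V_\pm)\ge\alpha:=\frac{(\lambda-t)u-4L^2m}n=(\lambda-t-o(1))\frac un>0.
\]
This proves the bound on $\PI(\W)$.

We extend $V_+,V_-$ to a bipartition by the usual completion argument for Satisfactory Partitions (see \cite{bazgan}), with a varying threshold. For $\theta\in[-\alpha,\alpha]$, let $U_\theta$ be the union of all nonempty $U\subset V_-^c$ with $\Au(U)\ge\theta$. Since $X_i(U)$ increases with $U$, we have $\Au(U_\theta)\ge\theta$. Also $V_+\subset U_\theta$.

If $i\notin U_\theta\cup V_-$, then $2X_i(U_\theta)-1<\theta$, since otherwise $i$ could be added to $U_\theta$. If $i\in V_-$, then $1-2X_i(U_\theta)\ge\Au(V_-)\ge\alpha$. Hence $\Au(U_\theta^c)\ge-\theta$.

Almost surely no $X_i(U)$ equals $1/2$, so $(U_0,U_0^c)$ is a Satisfactory Partition. Finally, $U_\theta$ decreases with $\theta$ and takes at most $m+1$ values. Some value $U$ is therefore taken on an interval of length at least $2\alpha/(m+1)$. For any $\theta,\theta'$ in this interval, $z(U)\ge\theta'-\theta$. Thus
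\[
z^*\ge\frac{2\alpha}{m+1}=n^{(t^2-3)/2+o(1)},
\]
as required. \qed

\section{Proof of Lemma~\ref{l:super}}\label{a:super}
We first show that whp
\begin{equation}\label{e:N}
n\W=\one\one^T+\varepsilon ss^T+N,\qquad\|N\|^2\le n\sqrt L.
\end{equation}
Let $G:=[g_{ji}]$ and $\Lambda:=\operatorname{diag}(n/T_i)$. Then
\[
N=(G-\Ex G)\Lambda+(\Ex G)(\Lambda-I)-(1+\varepsilon)I.
\]
An $n\times n$ matrix with independent centered entries of bounded fourth moment has expected norm $O(\sqrt n)$ \cite{latala}. This controls the first term on $\mathcal T$. Also on $\mathcal T$, the squared Frobenius norm of the second term is at most $\frac8n\sum_i(T_i-n)^2$, which has expectation $O(n)$. Markov's inequality gives \eqref{e:N}.

By \eqref{e:N}, for every $y\in\{0,\pm1\}^n$ with at most $\ell$ nonzero entries,
\begin{equation}\label{e:few}
\big|\{i\mid2|(N^Ty)_i|\ge\eta u/2\}\big|=O(\ell/\sqrt L).
\end{equation}
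For a set $V$, define $h_i(V):=2nX_i(V)-2|V|$. Then
\begin{equation}\label{e:h}
h(V)=2\varepsilon(s^T1_V)s+2N^T1_V,\qquad h_i(C_+)=s_iD_i.
\end{equation}

Assume \eqref{e:N} and the uniform estimate of Lemma~\ref{l:margin}. Put $\Gamma:=2(\lambda-1)+4\eta$. Suppose, for contradiction, that $n[\Au(V_1)+\Au(V_2)]\ge\Gamma u$ for disjoint nonempty sets with $|V_1|\le|V_2|$. Let $V_3:=(V_1\cup V_2)^c$ and $h:=h(V_1)$, and define
\[
\alpha_+:=\frac1u\min_{i\in V_1}h_i,\qquad\alpha_-:=-\frac1u\max_{i\in V_2}h_i,\qquad\alpha:=\max\{\alpha_+,\alpha_-\}.
\]
Since $X_i(V_2)\le1-X_i(V_1)$, equation \eqref{e:z} gives $\alpha_++\alpha_-\ge\Gamma$.

\emph{Step 1: $V_3$ is small.} For any nonempty $V$, the average of $h_i(V)$ over $i\in V$ is at most $2\varepsilon n+2\|N\|=O(u)$. Hence $n\Au(V)\le2|V|-n+O(u)$. Adding this for $V_1$ and $V_2$ gives $|V_3|=O(u)$.

\emph{Step 2: $V_1$ and $V_2$ are close to the communities.} Let $\mu:=2\varepsilon s^T1_{V_1}$, so that $|\mu|\le\lambda u$. Call $i$ \emph{regular} if $|h_i-\mu s_i|\le\eta u$. By \eqref{e:few}, all but $o(|V_1|)$ agents are regular, so both $V_1$ and $V_2$ contain regular agents. In particular, $\alpha\le\lambda+\eta$.

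Since $\Gamma>2\eta$, a regular agent of $V_1$ and a regular agent of $V_2$ lie in different communities. After possibly exchanging the names of the communities, the regular agents of $V_1$ lie in $C_+$ and those of $V_2$ lie in $C_-$. Call an agent \emph{misplaced} if it is outside $(V_1\cap C_+)\cup(V_2\cap C_-)$. The number $\ell$ of misplaced agents is $o(n)$.

\emph{Step 3: counting the misplaced agents twice.} Apply \eqref{e:few} and \eqref{e:h} to $y=1_{V_1}-1_{C_+}$. Since $2\varepsilon\ell=o(u)$, all but $O(\ell/\sqrt L)$ agents satisfy
\begin{equation}\label{e:close}
|s_ih_i-D_i|<\eta u.
\end{equation}
Put $t:=\lambda-\alpha+\eta$. From $\Gamma/2\le\alpha\le\lambda+\eta$ we get $0\le t\le1-\eta$.

A misplaced agent outside $V_3$ has $s_ih_i\le-\min\{\alpha_+,\alpha_-\}u\le(\alpha-\Gamma)u$. If it satisfies \eqref{e:close}, then $D_i<(\lambda-t-\eta)u$, because $\Gamma\ge3\eta$. Hence
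\[
(1-o(1))\ell\le|V_3|+\nu_+(t+\eta)+\nu_-(t+\eta)\le n^{1-(t+\eta)^2/2+o(1)},
\]
where we used Step~1 and $t+\eta\le1$.

Conversely, choose the sign $\tau$ with $\alpha_\tau=\alpha$. An agent of $C_\tau$ that is not misplaced has $s_ih_i\ge\alpha u$. If it satisfies \eqref{e:close}, then $D_i>(\lambda-t)u$. Hence
\[
(1+o(1))\ell\ge\nu_\tau(t)=n^{1-t^2/2+o(1)}.
\]
The two bounds on $\ell$ contradict each other. \qed

\section{Proof of Theorem~\ref{t:clique}}\label{a:clique}
We turn edges into weights by conditional resampling, a standard device in planted clique reductions (compare \cite{mawu}). Let $t:=\frac12\log2$. For two independent standard exponential variables, the event that both exceed $t$ has probability $1/2$.

Given a graph $H$, sample the pairs $(\xi_{ij},\xi_{ji})$, $i<j$, independently. Each pair consists of two standard exponential variables, conditioned on this event if $ij$ is an edge, and on its complement otherwise. Normalize the columns, round, and run the certifier. Polynomially many random bits suffice to sample the rounded matrix up to total variation distance $o(1)$.

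If $H=G(n,1/2)$, then all $\xi_{ji}$ with $j\ne i$ are independent standard exponential variables. The matrix is the uniform network, so the test accepts with probability at least $c-o(1)$.

Suppose instead that $H$ has a planted clique $K$ of size $k=\lfloor n^{1/4}\rfloor$. By memorylessness, the entries inside $K$ are independent standard exponential variables increased by $t$, and the other entries have the same law as before. Since $1+t>1.34$, Chernoff's bound shows that whp
\[
S_i(K)\ge1.3k\quad(i\in K),\qquad S_i(K)\le1.1k\quad(i\notin K),\qquad T_i=(1+o(1))n\quad(i\in\V).
\]
Then $nz(K)\ge0.3k$ by \eqref{e:z}. The Polarization Index remains positive after rounding, so the certifier cannot accept. This proves the first statement.

Finally, take an always-correct algorithm with polynomial mean or median running time on the uniform network. There is a polynomial time bound within which it halts with probability at least $1/2$. Stop it at that time, and accept only if it has reported $\PI<0$. This is a certifier. By Theorem~\ref{t:main}, whp the rounded uniform network has a negative index, so the certifier accepts with probability at least $1/2-o(1)$. The first statement now contradicts the conjecture. \qed

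\end{document}
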